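# How Many Processors Can Bayesian Ranking and Selection Use? The T/log T Threshold for Independent Priors

Claude

*Autonomous unpublished manuscript*

We ask how many processors a Bayesian ranking and selection procedure can use before it needs more replications than the best serial procedure. The systems are independent and have known proper priors. Their number and their output distributions are arbitrary. Suppose that the expected number of good systems is at most $L$, as it is with $L=1$ when a unique best system is sought. We prove that the probability of good selection of every serial procedure with budget $T$ is matched, to within an additive $\varepsilon$, on $p$ processors with at most $(1+\varepsilon)T$ replications in at most $(1+\varepsilon)T/p+C\log T$ batches. The constant $C$ depends only on $\varepsilon$ and $L$. The same bounds hold in expectation for opportunity cost when the means lie in $[0,1]$. Thus $o(T/\log T)$ processors carry asymptotically no replication penalty. For good selection this threshold is sharp in the worst case: Bernoulli systems with uniform priors incur a penalty once $p$ is of order $T/\log T$. The main step shows that a nearly Bayes-optimal procedure needs to coordinate the systems only a bounded number of times, whatever the budget and the number of systems. The constants are very large, and only simulation time is counted.

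**Additional Key Words and Phrases:** Ranking and selection, parallel simulation, Bayes-optimal procedures, limited adaptivity

## 1 INTRODUCTION

A **ranking and selection (R&S)** procedure spends simulation replications on $k$ systems and then selects one of them. A serial procedure sees every output before it places the next replication. A parallel procedure must place many replications at once, and may need more of them to reach the same quality of selection. This article determines how many processors can always be used before such a penalty appears.

Our starting point is Avci et al. [2023], who parallelize serial acquisition functions by forecasting the outputs that are still pending. Their caching procedure stores outputs until the serial procedure asks for them, and their credit procedure uses outputs as they arrive. Their theorems concern limiting allocations. Their experiments suggest something stronger, namely that parallelization costs almost no extra replications. They recommend the procedures for up to about 100 systems and 64 processors, and expect the forecasts to fail at much larger scales. This leaves open whether the absence of a penalty is a feature of small examples or of the selection problem itself.

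Existing guarantees do not settle the question. Luo et al. [2015] and Ni et al. [2017] establish the validity of particular parallel procedures, Kamiński and Szufel [2018] parallelize particular Bayesian rules, and Zhong and Hong [2022] obtain the optimal order of growth in $k$. Work on batched best-arm identification studies the number of rounds needed to approach frequentist sample-complexity bounds [Agarwal et al. 2017; Jin et al. 2019; Tuynman and Degenne 2025]. To rule out a penalty, one must compete with the Bayes-optimal serial procedure, which solves a dynamic program whose dimension grows with $k$ [Peng et al. 2018].

For general priors, the closest comparisons with that optimum lose a constant factor. Guha and Munagala [2013] combine single-system policies from a linear programming relaxation. They obtain a $(3+\varepsilon)$-approximation for the expected mean of the selected system. For cumulative reward, they obtain constant factors under feedback delays of up to order $T/\log T$. Guha [2026] applies this approach to selection with several plays per step. Constant factors are also known for multistage inspection [Chawla et al. 2024] and for batched Pandora's box problems [Dughmi et al. 2026]. Arbitrarily small losses are known when each item is examined only once, through the block-adaptive policies of Bhalgat et al. [2011], Li and Yuan [2013], and Fu et al. [2018]; see also Fu et al. [2023] and Beyhaghi and Cai [2023]. Those arguments summarize past observations by a state with boundedly many values. In R&S, any number of partly simulated systems can be revisited, and each has its own posterior distribution.

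We prove three results for independent systems with known proper priors. The first two apply to good selection when the expected number of good systems is bounded, and to opportunity cost when the means are bounded and replications are counted in expectation.

1. The Bayes-optimal serial procedure is approximated to any additive accuracy by a procedure with a bounded number of *stages*. Within a stage, each system follows its own stopping rule and ignores all other systems. The number of stages does not depend on $k$, on the budget, or on the distributions (Theorem 1).
2. Caching executes such a procedure with $(1+\varepsilon)T$ replications in $(1+\varepsilon)T/p+O(\log T)$ batches (Theorem 2). Hence the speedup over the serial *optimum* is asymptotically linear whenever $p=o(T/\log T)$.
3. For correct selection among Bernoulli systems with uniform priors, $aT/\log T$ processors force a penalty factor of at least $a/\log(1+a)$ (Theorem 3).

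To our knowledge, no earlier result makes both the loss in quality and the replication penalty arbitrarily small, uniformly in $k$ and over general independent priors, with logarithmically many rounds of feedback.

Several ingredients are borrowed. Storing outputs to reproduce a serial path comes from Luo et al. [2015] and Avci et al. [2023]. Single-system policies and geometric lookahead appear in Guha and Munagala [2013], and Poisson approximation of adaptive policies in Li and Yuan [2013]. Our choice of scales by the pigeonhole principle is the usual device of regularity lemmas.

Section 2 gives the model. Section 3 reduces serial procedures to staged ones, and Section 4 gives the parallel upper and lower bounds. Section 5 concludes. The proofs are in the appendices.

## 2 PRELIMINARIES

System $i\in\{1,\ldots,k\}$ has an unknown mean $\mu_i$ and real-valued outputs $Y_{i1},Y_{i2},\ldots$. We assume throughout that the sequences $(\mu_i,Y_{i1},Y_{i2},\ldots)$ have known laws and are independent across systems. Typically, the output distribution of a system is drawn from a prior, and the outputs are then sampled independently from it. The priors may differ between systems and may be nonparametric, so unknown and unequal variances are allowed. Improper priors, correlated priors, and common random numbers are excluded.

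A *serial procedure* obtains one output at a time, may randomize, and eventually selects a system $I$. It takes $n_i$ replications from system $i$ and $N=\sum_i n_i$ in total. A *$p$-processor procedure* works in batches of at most $p$ replications. Each batch is chosen before any of its outputs is seen, and may contain several replications of one system. We write $B$ for the number of batches and use it to measure time.

Given a tolerance $\delta\ge0$, system $i$ is *good* if $\mu_i\ge\max_j\mu_j-\delta$. We consider two kinds of problem, each with a value $V\in[0,1]$.

- In a **good-selection problem with bound $L$**, the expected number of good systems is at most $L$, and $V=\mathbb P\{I\text{ is good}\}$. If $\delta=0$ and the best system is almost surely unique, then $L=1$ and $V$ is the probability of correct selection.
- In a **bounded-mean problem**, all $\mu_i$ lie in $[0,1]$, and $V=\mathbb E[\mu_I]$. Maximizing $V$ is equivalent to minimizing the expected opportunity cost. No bound on the number of good systems is needed.

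Probabilities and expectations include the prior. Let $V^*(T)$ be the supremum of $V$ over serial procedures with $N\le T$.

## 3 SERIAL COMPUTING ENVIRONMENT

Before introducing processors, we show that most of the adaptivity of a serial procedure is unnecessary.

### 3.1 Staged Procedures

At the start of each stage, an *$R$-stage procedure* uses all earlier outputs to assign a possibly randomized stopping rule to each system. Each system is then simulated until its rule stops, which may be immediately. A rule sees the new outputs of its own system only. After at most $R$ stages, the procedure makes its selection.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $L\ge1$, there is an integer $R=R(\varepsilon,L)$ with the following properties.*

*(a) In every good-selection problem with bound $L$, and for every integer $T\ge1$, some $R$-stage procedure with all $n_i\le T$ satisfies*
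$$\mathbb P\{I\text{ is good and }N\le(1+\varepsilon)T\}\ge V^*(T)-\varepsilon .$$

*(b) In every good-selection problem with bound $L$ and every bounded-mean problem, and for every $c>0$, some $R$-stage procedure with all $n_i\le\lceil R/c\rceil$ has net value $V-c\,\mathbb E[N]$ within $\varepsilon$ of the supremum over serial procedures.*

Part (b) charges a price for each replication, as in Chick and Frazier [2012].

### 3.2 Why Few Stages Suffice

The proof gives each system a weight that bounds its chance of affecting the selection and its expected share of the budget. After useless replications are removed, the total weight is bounded. Only a few systems ever become heavy, and these can be coordinated individually. The difficulty lies with the light systems, which are numerous and can be revisited in any order.

Systems of intermediate weight are too many to coordinate and too large to average out. However, some very wide range of weights accounts for few replications. A system that enters this range can be simulated without supervision until it becomes heavy or is exhausted. This separates the light systems from the heavy ones.

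Next, a procedure loses little by reacting late when a light system becomes heavy. It continues for a while as though this had not happened, and caches the outputs. During such a phase, any adaptive treatment of the light systems has nearly the same aggregate effect as some collection of separate stopping rules. Finally, the value function stays close to a Lipschitz function of finitely many sums over the systems, so the phases can be replaced one at a time by backward induction.

## 4 SYNCHRONOUS PARALLEL ENVIRONMENT

### 4.1 Caching a Staged Procedure

The stopping rules within a stage do not interact, so no forecast of one system is needed to advance another. Algorithm 1 simulates each system slightly beyond what its rule has requested.

---

**ALGORITHM 1:** Caching for a Staged Procedure with Lookahead $\beta>0$

1. **for** each stage **do**
2. &emsp; Assign the stopping rules, using only the outputs consumed in earlier stages.
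3. &emsp; Let every rule consume cached outputs until it stops or its cache is empty.
4. &emsp; **while** some rule has not stopped **do**
5. &emsp;&emsp; For each rule waiting for the $n$th output of its system, request outputs $n,\ldots,\lfloor(1+\beta)n\rfloor$.
6. &emsp;&emsp; Run the requests in batches of at most $p$, cache the outputs, and repeat Step 3.
7. Return the selection of the staged procedure.

---

**Proposition 1.** *Algorithm 1 reproduces the sample path of any $R$-stage procedure with all $n_i\le m$. If that procedure takes $N$ replications, then the algorithm takes $N'\le(1+\beta)N$ replications in at most $N'/p+R(1+\log_{1+\beta}m)$ batches.*

Combining this with Theorem 1 gives the main result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $L\ge1$, there is a constant $C=C(\varepsilon,L)$ such that the following hold for all integers $k\ge1$, $p\ge1$, and $T\ge2$.*

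*(a) In every good-selection problem with bound $L$, some $p$-processor procedure has $V\ge V^*(T)-\varepsilon$ and always satisfies*
$$N\le(1+\varepsilon)T,\qquad B\le(1+\varepsilon)\frac Tp+C\log T. \tag{1}$$

*(b) In every good-selection problem with bound $L$ and every bounded-mean problem, if a serial procedure has value $V_0$ and $\mathbb E[N]\le T$, then some $p$-processor procedure has $V\ge V_0-\varepsilon$ and satisfies (1) in expectation.*

Part (b) includes serial procedures that stop when the posterior probability of good selection reaches a target. Letting $\varepsilon$ decrease slowly in part (a) gives the following.

**Corollary 1.** *Consider any sequence of good-selection problems with a common bound $L$, in which $T\to\infty$ and $p=o(T/\log T)$. There are $p$-processor procedures with $V\ge V^*(T)-o(1)$ and $B\le(1+o(1))T/p$.*

The proof also yields a frequentist statement for slippage configurations.

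**Corollary 2.** *Suppose that the outputs of one system have a known law $Q_1$, and those of all other systems have a known law $Q_0$. Suppose that a serial procedure with budget $T\ge2$ finds the exceptional system with probability at least $P^*$, whichever system it is. Then some $p$-processor procedure satisfying (1), with $C$ depending only on $\varepsilon$, does so with probability at least $P^*-\varepsilon$.*

### 4.2 The Limit on the Number of Processors

The logarithm in (1) cannot be reduced, even in a standard conjugate model. We use the Bernoulli model that Berry et al. [1997] study for cumulative reward.

**Theorem 3.** *Let the $\mu_i$ be independent and uniform on $[0,1]$, let the outputs of system $i$ be conditionally independent Bernoulli$(\mu_i)$ variables, and let $\delta=0$ and $T=\lfloor\frac12k\log k\rfloor$. Then $\liminf_{k\to\infty}V^*(T)\ge\frac12$. For fixed $a>0$ and $\lambda\ge1$, any procedures with $p\ge aT/\log T$ processors and $B\le\lambda T/p$ batches satisfy*
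$$\limsup_{k\to\infty}V\le\frac12\cdot\frac{a}{e^{a/\lambda}-1}.$$

Matching the serial optimum therefore requires $\lambda\ge a/\log(1+a)>1$. If $p$ grows faster than $T/\log T$, then procedures that finish in $O(T/p)$ batches select correctly with probability tending to zero.

## 5 CONCLUSION

For independent systems with known priors and a bounded expected number of good systems, $o(T/\log T)$ processors can be used with asymptotically no loss in selection quality or replication efficiency. In the worst case, no larger order is possible. Neither a large number of systems nor a complicated output distribution lowers this threshold.

The results describe what is attainable, and do not supply a practical replacement for the procedures of Avci et al. [2023]. The constant $R(\varepsilon,L)$ comes from compactness and a repeated pigeonhole argument, and we have no useful bound on it. The error is additive, so it does not control error probabilities much smaller than $\varepsilon$. We also do not count the time needed to compute the stopping rules. It remains open whether $R$ can be polynomial in $1/\varepsilon$, and whether the dependence on $L$ can be removed.

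# APPENDICES

## A AUXILIARY RESULTS

In this appendix, the outputs take finitely many values and all stopping times are bounded. No constant depends on the number of output values. We use three standard facts about adaptive sampling of independent systems.

- **(F1)** Given the history of a procedure, the systems are independent, and each has its conditional law given its own observed outputs.
- **(F2)** Given the other systems and the random seed of the procedure, $n_i$ is a stopping time for system $i$.
- **(F3)** If each $M_i$ is a martingale for system $i$ with $M_i(0)=0$, then $\mathbb E[(\sum_iM_i(n_i))^2]=\sum_i\mathbb E[M_i(n_i)^2]$.

Fact (F1) holds because the likelihood factorizes, and (F3) holds because every step adds one martingale difference to the sum.

We also use the classical energy inequality. Let $A$ be predictable and nondecreasing, with $A(0)=0$ and final value $A(\infty)$. If $\mathbb E[A(\infty)-A(n)\mid\mathcal F_n]\le\mathbb E[X\mid\mathcal F_n]$ for all $n$, then
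$$\mathbb E[A(\infty)^2]\le2\,\mathbb E[XA(\infty)]. \tag{2}$$
This follows by taking expectations in $A(\infty)^2\le2\sum_n(A(\infty)-A(n))(A(n+1)-A(n))$.

### A.1 Adaptive Stopping of Small Summands

**Proposition A.1.** *Let $X_i$ be real processes adapted to independent filtrations with trivial initial $\sigma$-fields. Put $X_i^*=\max_n|X_i(n)|$ and $h=\sum_i\max_\rho\mathbb E[X_i(\rho)]$, where $\rho$ ranges over the stopping times of the $i$th filtration. If the processes are advanced adaptively to times $n_i$, then*
$$\mathbb E\Big[\Big(\sum_iX_i(n_i)-h\Big)^+\Big]\le6\Big(\sum_i\mathbb E[(X_i^*)^2]\Big)^{1/2}.$$

*Proof.* Let $U_i(n)=\max_{\rho\ge n}\mathbb E[X_i(\rho)\mid\mathcal F_n]$ be the Snell envelope of $X_i$, with Doob decomposition $U_i=U_i(0)+M_i-A_i$. Since $|U_i(n)|\le\mathbb E[X_i^*\mid\mathcal F_n]$, inequality (2) applies with $X=2X_i^*$ and gives $\|A_i(\infty)\|_2\le4\|X_i^*\|_2$. Hence $\|M_i(\infty)\|_2\le6\|X_i^*\|_2$. Finally, $\sum_iX_i(n_i)\le h+\sum_iM_i(n_i)$, and (F3) completes the proof. □

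### A.2 Light and Heavy Systems

For $0<\theta\le1/2$, a *$\theta$-sparse model* consists of independent Markov chains on disjoint finite state spaces. A *move* is one transition of one chain, and each chain reaches a terminal state within a bounded number of moves. Every state $s$ is *light* or *heavy* and has a weight $v(s)$, subject to three conditions:

- Heavy states have weight 1, and light states have weight in $[0,\theta]$.
- A move from a heavy state leads to a heavy state.
- No move increases the expected weight.

For a configuration $x=(x_1,\ldots,x_k)$ of states, let $W(x)=\sum_iv(x_i)$. A move from a light state to a heavy state is an *arrival*. Its probability $a(s)$ from a light state $s$ is at most $v(s)$.

In a *blind phase*, each light chain is accompanied by a *shadow*. The shadow starts in the same state and uses the transition law conditioned on landing in a light state. When the shadow moves from $s$, the real chain, if still light, arrives independently with probability $a(s)$ and otherwise follows the shadow. An arriving chain draws its state from the conditional law given arrival, and stays there for the rest of the phase. The controller moves the shadows adaptively, and sees only the shadows until it ends the phase. Operationally, the real chains make ordinary moves, and after an arrival the shadow is continued with synthetic draws.

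A blind phase is *local* if each shadow is governed by its own independently randomized stopping rule. The empty phase is local. For a function $F$ of configurations, let $\mathbb BF(x)$ be the largest expected value of $F$ after either one blind phase or one move of a heavy chain. Define $\mathbb LF(x)$ in the same way, with local phases in place of blind phases.

We say that $F$ has *size* $C$ if $F(x)=\Phi(\sum_ig(x_i))$, where $g$ has at most $C$ coordinates, $\|g(s)\|\le Cv(s)$ for all $s$, and $\Phi$ is $C$-Lipschitz.

**Proposition A.2.** *For all $C\ge1$, integers $R\ge1$, and $\varepsilon\in(0,1)$, there is a $\theta\in(0,1/2]$ such that, in every $\theta$-sparse model, every $F$ of size $C$ satisfies*
$$\mathbb B^RF\le\mathbb L^RF+\varepsilon(1+W).$$

*Proof.* We show that, for all sufficiently small $\theta$, there is a function $F'$ with
$$\mathbb BF-3\varepsilon(1+W)\le F'\le\mathbb LF+3\varepsilon(1+W), \tag{3}$$
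where the size of $F'$ and the bound on $\theta$ depend only on $C$ and $\varepsilon$. Both operators are monotone, and no step increases $\mathbb E[W]$. Applying (3) $R$ times, with $\varepsilon/(6R)$ in place of $\varepsilon$, then proves the proposition.

Fix $x$ and write $W=W(x)$. Below, $o(1)$ denotes a quantity that depends only on $C,\varepsilon,\theta$ and tends to zero with $\theta$.

*Step 1: second moments.* Consider a light chain starting from $s$. Let $A(n)$ be the conditional probability, given the shadow, that the real chain has arrived within $n$ moves. This process is predictable for the shadow. Let $Q(n)$ be $1-A(n)$ times the weight of the shadow after $n$ moves, so that $Q(n)\le\theta$.

The sum $A+Q$ is the conditional expected weight of the real chain. It is therefore a nonnegative supermartingale starting at $v(s)$. It follows that $\mathbb E[A(\infty)-A(n)\mid\mathcal F_n]\le Q(n)\le\theta$. Inequality (2) and the maximal inequality give
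$$\mathbb E[A(\infty)^2]\le2\theta v(s),\qquad \mathbb E\big[\max_nQ(n)^2\big]\le\int_0^\theta2y\,\frac{v(s)}y\,dy=2\theta v(s). \tag{4}$$

*Step 2: a finite-dimensional summary of a phase.* Let $\mathcal Z$ be a finite $(\varepsilon/C)$-net of the ball of radius $C$. For heavy $s$, let $z(s)\in\mathcal Z$ be a point nearest to $g(s)$. Define $f(s)=(g(s),0)$ for light $s$ and $f(s)=(0,e_{z(s)})$ for heavy $s$, where the $e_z$ are the unit vectors of $\mathbb R^{\mathcal Z}$. Then $\|f\|\le Cv$.

For each initially light chain $i$, let $Z_i(n)$ be the conditional expectation of $f$ at the real state after $n$ moves, given the shadow. It depends only on the first $n$ moves of the shadow, and $\|Z_i\|\le C(A_i+Q_i)$. By (4),
$$\sum_i\mathbb E\big[\max_n\|Z_i(n)\|^2\big]\le8C^2\theta W. \tag{5}$$
For a blind phase that moves shadow $i$ a total of $n_i$ times, put $Z=\sum_iZ_i(n_i)$.

Let $S$ be the sum of $g(x_i)$ over the initially heavy chains, and define
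$$\Psi\big(S,(y,\ell)\big)=\mathbb E\Big[\Phi\Big(S+y+\sum_{z\in\mathcal Z}z\,\Pi_z\Big)\Big],$$
where the $\Pi_z$ are independent Poisson variables with means $\ell_z^+$. Coupling Poisson variables shows that $\Psi$ is $C_1$-Lipschitz for some $C_1=C_1(C,\varepsilon)\ge1$.

Let $x'$ be the configuration after the phase. Given the shadows and the seed, the states $x_i'$ are independent, and chain $i$ arrives with probability $A_i=A_i(n_i)$. We make three changes to $\sum_ig(x_i')$.

- Replace the sum over light final states by its conditional mean. By conditional independence, the expected norm of the change is at most $C\sqrt{\theta W}$.
- Replace $g(x_i')$ by $z(x_i')$ for each arrival. The expected number of arrivals is at most $W$, so the expected norm of the change is at most $\varepsilon W/C$.
- Replace the Bernoulli$(A_i)$ number of arrivals of chain $i$ by a Poisson$(A_i)$ number of independent copies of its arriving point. The two numbers can be coupled to differ by $2(A_i-1+e^{-A_i})\le A_i^2$ on average. By (4), the expected norm of the change is at most $2C\theta W$.

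After these changes, the conditional expectation of $\Phi$ is exactly $\Psi(S,Z)$. Thus every blind phase satisfies
$$\big|\mathbb E[F(x')]-\mathbb E[\Psi(S,Z)]\big|\le\varepsilon W+o(1)(1+W). \tag{6}$$

*Step 3: blind and local phases.* Let $\mathcal K$ be the set of values of $\mathbb E[Z]$ over local phases. It is compact and convex, and lies in the ball of radius $CW$. Its support function is
$$h(u)=\sum_{i\text{ light}}\max_\rho\mathbb E\langle u,Z_i(\rho)\rangle .$$
For a unit vector $u$, the $i$th summand is a function of $x_i$ whose absolute value is at most $Cv(x_i)$.

Let $\mathcal U$ be a finite $\kappa$-net of the unit sphere, with $\kappa=\varepsilon/(4CC_1)$, and put
$$D(y)=\max_{u\in\mathcal U}\big(\langle u,y\rangle-h(u)\big)^+.$$
Suppose that $y$ is at distance $r>0$ from $\mathcal K$. Take $u\in\mathcal U$ within $\kappa$ of the direction from the nearest point of $\mathcal K$ to $y$. Every point of $\mathcal K$ is within $r+2CW$ of $y$, so $D(y)\ge r-\kappa(r+2CW)$. Hence $r\le2D(y)+4\kappa CW$, and
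$$F_1(x):=\sup_y\{\Psi(S,y)-2C_1D(y)\}\le\max_{y\in\mathcal K}\Psi(S,y)+\varepsilon W. \tag{7}$$

Because $\max_{u\in\mathcal U}\langle u,y\rangle\ge\|y\|/2$, the supremum in (7) is finite for arbitrary values of $S$ and $(h(u))_{u\in\mathcal U}$. It is also Lipschitz in these values. Each of them is a sum over the chains of terms bounded by $Cv$. The size of $F_1$ is therefore bounded in terms of $C$ and $\varepsilon$.

For any blind phase, Proposition A.1 and (5) give $\mathbb E[D(Z)]\le6|\mathcal U|C\sqrt{8\theta W}$. Consequently,
$$\mathbb E[\Psi(S,Z)]\le F_1(x)+o(1)(1+W).$$
Conversely, choose a local phase for which $\mathbb E[Z]$ maximizes $\Psi(S,\cdot)$ over $\mathcal K$. Its summands $Z_i(n_i)$ are independent, so (5) gives $\mathbb E\|Z-\mathbb E[Z]\|\le C\sqrt{8\theta W}$. By (7), this phase satisfies
$$\mathbb E[\Psi(S,Z)]\ge F_1(x)-\varepsilon W-o(1)(1+W).$$

*Step 4: heavy moves.* The increment of $g$ in a heavy move has a law supported in the ball of radius $2C$. Choose a finite $(\varepsilon/C)$-net $\nu_1,\ldots,\nu_m$ of all such laws in the Wasserstein-1 distance. Assign each nonterminal heavy state to a nearest $\nu_j$, and let $c_j$ count the chains assigned to $\nu_j$. Put
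$$F_2(x)=F(x)+\max_j\ \min\{1,c_j^+\}\Big(\int\Phi\Big(\sum_ig(x_i)+y\Big)\nu_j(dy)-F(x)\Big)^+.$$
The last factor is Lipschitz in $\sum_ig(x_i)$ and is at most $2C^2$. Thus the size of $F_2$ is bounded in terms of $C$ and $\varepsilon$. Moreover, $F_2$ is within $\varepsilon$ of the best value obtainable by one heavy move or by doing nothing.

By (6) and Step 3, the function $F'=\max\{F_1,F_2\}$ satisfies (3) for small $\theta$. □

### A.3 Problems with Capped Sample Sizes

Consider a finite set of terminal decisions with bounded random rewards. Let $G$ be the largest posterior expected reward when sampling stops, and assume that $0\le G\le1$. Fix an integer $T\ge1$, and numbers $K\ge1$ and $\lambda\in[0,K]$. Fix also a nonincreasing $K$-Lipschitz function $\chi:\mathbb R\to[0,1]$. The *score* of a procedure is
$$J=\mathbb E\big[G\,\chi(N/T)-\lambda N/T\big].$$
Given stopping times $\tau_i\le T$ for the individual systems, a procedure is *capped* if $n_i\le\tau_i$ for all $i$. Let $\mathcal F_i(n)$ be generated by the first $n$ outputs of system $i$.

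**Proposition A.3.** *Let $\varepsilon\in(0,1)$, and suppose that the following hold.*

*(i) There are variables $\zeta_i\ge0$, each depending only on system $i$, with $\sum_i\mathbb E[\zeta_i+\tau_i/T]\le K$.*

*(ii) For $n\le\tau_i$, there are $\mathcal F_i(n)$-measurable feature vectors $m_i(n)$ of a common dimension at most $K$. Their coordinates lie in $[0,1]$ and are at most $\mathbb E[\zeta_i\mid\mathcal F_i(n)]$.*

*(iii) Some $K$-Lipschitz function $\Phi_0$ with values in $[0,1]$ satisfies $\mathbb E|G-\Phi_0(\sum_im_i(n_i))|\le2\varepsilon$ for every capped procedure.*

*Then, for every capped serial procedure $\mathcal P$ with $N\le T$, some capped procedure with at most $R(K,\varepsilon)$ stages has score at least $J(\mathcal P)-9\varepsilon$.*

*Proof.* Define the martingales and stopping times
$$w_i(n)=\mathbb E[\zeta_i+\tau_i/T\mid\mathcal F_i(n)],\qquad \sigma_i(\eta)=\min\{n:w_i(n)>\eta\}\wedge\tau_i .$$

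*Step 1: choosing a range of weights.* Put $\alpha=\varepsilon/(6K^2)$ and $\eta_0=1$. Given $\eta_j$, let
$$\gamma_j=\alpha\eta_j/K,\qquad R_j=\big\lceil3+3K/(\varepsilon\eta_j)\big\rceil\,\lceil1/\gamma_j\rceil .$$
Let $\theta_j$ be supplied by Proposition A.2 for size $3K$, for $R_j$ steps, and for accuracy $\varepsilon/(1+K/\eta_j)$. Set $\eta_{j+1}=\theta_j\eta_j$. These sequences depend only on $K$ and $\varepsilon$.

The nonnegative quantities
$$\sum_i\mathbb E\Big[\frac{\sigma_i(\eta_j)-\sigma_i(\eta_{j+1})}T+w_i(\tau_i)\,\mathbb I\{\eta_{j+1}<w_i(\tau_i)\le\eta_j\}\Big] \tag{8}$$
sum over $j$ to at most $2K$. Hence (8) is at most $\alpha$ for some $j<\lceil2K/\alpha\rceil$. Fix this $j$, and write $\bar\eta=\eta_j$, $\eta=\eta_{j+1}$, $\gamma=\gamma_j$, and $b=\lceil\gamma T\rceil$.

*Step 2: the sparse model.* The state of a system is its output history. Whenever system $i$ reaches time $\sigma_i(\eta)$, it is automatically continued to time $\sigma_i(\bar\eta)$. One initial stage does this for the systems with $\sigma_i(\eta)=0$, and produces a configuration $x^0$.

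Histories before $\sigma_i(\eta)$ are light. A move from such a history takes one replication, followed by the automatic continuation if it is triggered. The history at $\sigma_i(\bar\eta)$ is heavy if $w_i>\bar\eta$ there. Otherwise it has length $\tau_i$ and is a terminal light state. A heavy move takes $b$ replications, or fewer if it reaches $\tau_i$. All histories of length $\tau_i$ are terminal.

Call a terminal light state *muted* if $w_i>\eta$ there. Set $v=1$ on heavy states, $v=0$ on muted states, and $v=w_i/\bar\eta$ on the other light states. After a light move, $v\le w_i/\bar\eta$. By optional stopping, the model is $\theta_j$-sparse and $\mathbb E[W(x^0)]\le K/\bar\eta$.

Let $g=0$ on muted states and $g=(m_i(n),n/T)$ elsewhere. Every coordinate of $(m_i(n),n/T)$ is at most $\min\{1,w_i(n)\}$, so every coordinate of $g$ is at most $v$. With $\Phi(y,t)=\Phi_0(y)\chi(t)-\lambda t$, the function $F(x)=\Phi(\sum_ig(x_i))$ has size $3K$.

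By (8), muting changes $\mathbb E[F]$ by at most $3K\sqrt{K+1}\,\alpha\le\varepsilon$. Together with (iii), this shows that every procedure made of moves satisfies
$$\big|J-\mathbb E[F(\text{final configuration})]\big|\le3\varepsilon. \tag{9}$$

*Step 3: feeding $\mathcal P$ from a cache.* We construct a procedure $\mathcal Q$ that makes moves, caches their outputs, and runs $\mathcal P$ on the cache. When $\mathcal P$ needs an uncached output of a heavy system, $\mathcal Q$ makes one heavy move.

When $\mathcal P$ needs an uncached output of a light system, $\mathcal Q$ starts a blind phase. The controller is a copy of $\mathcal P$, with the same seed, that continues from the current point. It reads the cache and the shadow histories, and moves a shadow whenever it needs a further output from it. The phase ends after $b$ moves, or when the copy stops, or when the copy needs an uncached output of a system that was heavy at the start of the phase. Then $\mathcal P$ resumes on the real outputs. If there was no arrival, it repeats the requests of its copy, and so it consumes the first replication of every move in the phase.

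Let $H$ be the number of systems for which $w_i$ exceeds $\bar\eta$ by time $\tau_i$. The maximal inequality gives $\mathbb E[H]\le K/\bar\eta$. The outputs that $\mathcal P$ never consumes are of three kinds:

- outputs of automatic continuations;
- at most $b-1$ other outputs from each of the at most $H$ phases with an arrival;
- at most $b-1$ outputs from the last heavy move of each heavy system.

By (8), their expected number is at most $\alpha T+2\gamma T\,\mathbb E[H]\le3\alpha T$.

The information of $\mathcal Q$ includes the history of $\mathcal P$, so
$$\mathbb E[G_{\mathcal Q}\,\chi(N_{\mathcal P}/T)]\ge\mathbb E[G_{\mathcal P}\,\chi(N_{\mathcal P}/T)].$$
It follows that $J(\mathcal Q)\ge J(\mathcal P)-2K\cdot3\alpha\ge J(\mathcal P)-\varepsilon$.

There are at most $H\lceil1/\gamma\rceil$ heavy moves. At most $H$ phases contain an arrival. At most $1/\gamma$ other phases contain $b$ moves, because $N_{\mathcal P}\le T$. Each remaining phase is followed by a heavy move or by termination. Thus $\mathcal Q$ makes at most $3(H+1)\lceil1/\gamma\rceil$ steps. By Markov's inequality, this exceeds $R_j$ with probability at most $\varepsilon$. Stopping $\mathcal Q$ after $R_j$ steps therefore lowers its score by at most $\varepsilon$.

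*Step 4: making the phases local.* By (F1) and (9), $\mathbb E[\mathbb B^{R_j}F(x^0)]\ge J(\mathcal P)-5\varepsilon$. Proposition A.2 gives $\mathbb E[\mathbb L^{R_j}F(x^0)]\ge J(\mathcal P)-6\varepsilon$. A heavy move is one stage. So is a local phase, in which each system runs until its rule stops or it arrives. By (9) again, some procedure with $R_j+1$ stages has score at least $J(\mathcal P)-9\varepsilon$. The bound on $j$ completes the proof. □

### A.4 Marks and Posterior Features

A *marked problem* has parameters $d$ and $L_1$. Each system has a hidden mark $\xi_i\in\{0,1,\ldots,d\}$, and $\sum_i\mathbb P\{\xi_i\ne0\}\le L_1$. Let $\Xi\in\mathbb Z_+^d$ count the systems with each nonzero mark. Selecting system $i$ earns $u(\xi_i,\Xi)\in[0,1]$, where $u(0,\cdot)=0$.

**Proposition A.4.** *For every good-selection problem with bound $L$ and every $\varepsilon\in(0,1)$, there is a marked problem on the same systems such that, with probability at least $1-2\varepsilon$,*
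$$u(\xi_i,\Xi)=\mathbb I\{i\text{ is good}\}\quad\text{for all }i.$$
*Its parameters depend only on $\varepsilon$ and $L$.*

*Proof.* Let $\mu^*=\max_i\mu_i$, and choose $q$ with $\mathbb P\{\mu^*<q\}\le\varepsilon\le\mathbb P\{\mu^*\le q\}$. By independence, $\sum_i\mathbb P\{\mu_i>q\}\le\log(1/\varepsilon)$. System $i$ is good if $\mu_i\in[q-\delta,q]$ and all other means are at most $q$. Hence $\sum_i\mathbb P\{q-\delta\le\mu_i\le q\}\le L/\varepsilon$.

Give mark 0 to the systems with $\mu_i<q-\delta$, and call the others marked. The measure $\sum_i\mathbb P\{\mu_i\in\cdot\,,\ i\text{ marked}\}$ has mass at most $L_1=L/\varepsilon+\log(1/\varepsilon)$. Partition $\mathbb R$ into single points and open intervals, so that every interval has mass at most $\varepsilon/L_1$. The number of cells can be bounded in terms of $\varepsilon$ and $L_1$. The mark of a marked system is the pair of cells containing $\mu_i$ and $\mu_i-\delta$.

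For distinct marked systems $i$ and $j$, the marks determine whether $\mu_i\ge\mu_j-\delta$, unless $\mu_i$ and $\mu_j-\delta$ lie in the same interval. By independence, the expected number of such pairs is at most $\varepsilon$. When $\mu^*\ge q$, a system is good exactly when it is marked and passes this comparison with every other marked system. Let $u=1$ when the marks certify all these comparisons, and $u=0$ otherwise. □

By (F1), the posterior in a marked problem is described by a list of vectors $\pi_i\in[0,1]^d$ that give the probabilities of the nonzero marks. Write $|\pi_i|$ for the sum of the coordinates, and $G(\pi)=\max_i\mathbb E[u(\xi_i,\Xi)]$ for the value of the list. Let $m^D(\pi_i)$ be the vector of all monomials of degrees $1,\ldots,D$ in the coordinates of $\pi_i$.

**Proposition A.5.** *For all $d$, $K_1$, and $\varepsilon>0$, there are $D$ and $\Lambda$ with the following property. For every reward $u$, some $\Lambda$-Lipschitz function $\Phi_0$ with values in $[0,1]$ satisfies*
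$$\Big|G(\pi)-\Phi_0\Big(\sum_im^D(\pi_i)\Big)\Big|\le\varepsilon$$
*for all lists, of any length, with $\sum_i|\pi_i|\le K_1$.*

*Proof.* We claim that there are $D$ and $r>0$, independent of $u$, such that $G(\pi)\le G(\pi')+\varepsilon$ whenever the feature sums of two such lists are within distance $r$. Given the claim, take
$$\Phi_0(y)=\min\Big\{1,\ \inf_{\pi'}\Big[G(\pi')+r^{-1}\Big\|y-\sum_im^D(\pi_i')\Big\|\Big]\Big\},$$
where the infimum is over such lists.

Suppose that the claim fails. Then there is a sequence of rewards and pairs of lists with $G(\pi)>G(\pi')+\varepsilon$, along which the difference of the sums of every nonconstant monomial tends to zero. Let $\pi_*$ be a vector attaining $G(\pi)$. Since $u(0,\cdot)=0$, we have $|\pi_*|\ge\varepsilon$. Pass to a subsequence on which $\pi_*$ converges.

By polynomial approximation, $\sum_i|\pi_i|f(\pi_i)-\sum_i|\pi_i'|f(\pi_i')\to0$ for every continuous $f$. Taking $f$ concentrated near the limit of $\pi_*$ shows that the second lists contain vectors $\pi_*'$ with the same limit. Remove $\pi_*$ and $\pi_*'$. The differences of the monomial sums still tend to zero.

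For $t\in[0,1/2]^d$, the generating function of the remaining mark counts, evaluated at $1-t$, has logarithm
$$-\sum_{n\ge1}\frac1n\sum_i\langle\pi_i,t\rangle^n.$$
The $n$th term is at most $K_12^{-n}$ in absolute value. Hence the difference of the two generating functions tends to zero on $[1/2,1]^d$. Both sequences of count vectors are tight, since their means are bounded. Along a subsequence they therefore converge to the same law, and on $\mathbb Z_+^d$ this convergence holds in total variation. Selecting $\pi_*'$ then earns $G(\pi)-o(1)$, a contradiction. □

## B PROOFS

**Proof of Theorem 1.** Take $\varepsilon\le1/8$. It suffices to obtain errors $O(\varepsilon)$ with absolute implied constants, and then to rescale $\varepsilon$ and enlarge $R$.

For (a), use the score with $\lambda=0$, where $\chi$ equals 1 up to 1, equals 0 from $1+\varepsilon$ on, and is linear in between. For (b), we may assume $c\le1$, since otherwise no replication is worth its price. Use $T=\lceil1/(\varepsilon c)\rceil$, $\chi=1$, and $\lambda=cT\le1+1/\varepsilon$. A procedure with nonnegative net value has $c\,\mathbb E[N]\le1$, so stopping it at $T$ loses at most $\varepsilon$.

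In both parts it therefore suffices to match a given serial procedure $\mathcal P$ with $N\le T$. We may take $\mathcal P$ to be deterministic. It then consists of finitely many decision functions, each taking finitely many values and depending on finitely many outputs. Each can be approximated in probability by a function of the outputs rounded to a finite grid. At a further loss of $O(\varepsilon)$, we may thus assume that the outputs take finitely many values.

Given caps $\tau_i$, the *capped version* of $\mathcal P$ replaces the outputs beyond $\tau_i$ by synthetic draws from their predictive law. The history shown to $\mathcal P$ keeps its law. Hence the real data of the capped version have the law of the first $n_i\wedge\tau_i$ outputs of each system in a run of $\mathcal P$.

*Good selection.* By Proposition A.4, it suffices to treat a marked problem. Let $\pi_i(n)$ be the posterior vector after $n$ outputs. Apply Proposition A.5 with $K_1=L_1/\varepsilon$, and set $m_i(n)=m^D(\pi_i(n))$ and $\zeta_i=\mathbb I\{\xi_i\ne0\}$. Condition (ii) of Proposition A.3 holds. By (F2), $\mathbb E\sum_i|\pi_i(n_i)|\le L_1$, so Markov's inequality gives condition (iii) for every procedure, capped or not.

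For a small $\kappa>0$, let $\tau_i\le T$ maximize $\mathbb E[\|\pi_i(\tau)\|^2-\kappa\tau/T]$. Comparison with stopping at zero gives $\kappa\,\mathbb E[\tau_i]/T\le\mathbb P\{\xi_i\ne0\}$. Thus $\sum_i\mathbb E[\tau_i]/T\le L_1/\kappa$, which gives condition (i).

It remains to bound the loss from capping. Put $\Delta_i=\pi_i(n_i)-\pi_i(n_i\wedge\tau_i)$. Comparing $\tau_i$ with $n_i\vee\tau_i$, and using (F2) and the martingale property, gives $\mathbb E\|\Delta_i\|^2\le\kappa\,\mathbb E[(n_i-\tau_i)^+]/T$. By (F3),
$$\mathbb E\Big\|\sum_i\Delta_i\Big\|^2=\sum_i\mathbb E\|\Delta_i\|^2\le\kappa .$$
This controls the monomials of degree one. A monomial of degree between 2 and $D$ changes by at most
$$D\max\{\|\pi_i(n_i)\|,\|\pi_i(n_i\wedge\tau_i)\|\}\,\|\Delta_i\|.$$
By the Cauchy–Schwarz inequality, its sum over the systems changes by at most $D\sqrt{2L_1\kappa}$ in expectation.

Choose $\kappa$, depending only on $\varepsilon$, $d$, and $L_1$, so that $\Phi_0$ changes by at most $\varepsilon$ in expectation. Then capping changes $G$ by at most $5\varepsilon$ in expectation, and it does not increase $N$. The capped version therefore has score at least $J(\mathcal P)-5\varepsilon$. Proposition A.3 applies with $K$ depending only on $\varepsilon$, $d$, and $L_1$. The resulting staged procedure, followed by the Bayes selection, proves (a) and (b) for marked problems, and hence for good selection.

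*Bounded means.* Let $\bar\mu_i(n)$ be the posterior mean. We choose a threshold in the manner of the reservation values of Weitzman [1979]. Define
$$\varphi_i(t)=\max_{\rho\le T}\mathbb E\big[(\bar\mu_i(\rho)-t)^+-(1-\varepsilon)c\rho\big].$$
These functions are nonnegative and continuous, and they vanish at 1. Let $t$ be the smallest point of $[0,1]$ with $\sum_i\varphi_i(t)\le\varepsilon^{-3}$, and put $t'=t+\varepsilon$.

In an auxiliary problem, selecting $i$ earns $\mu_i-t'$, and an additional decision, *decline*, earns zero. Then $G=\max_i(\bar\mu_i(n_i)-t')^+$, and the net value of $\mathcal P$ is at most $t'+J(\mathcal P)$.

Let $\rho_i\le T$ be the first optimal stopping time for $(\bar\mu_i(n)-t')^+-cn$. Call $i$ a *contender* if $\bar\mu_i(\rho_i)>t'$. Using $\rho_i$ in the definition of $\varphi_i(t)$ gives
$$\varphi_i(t)\ge\varepsilon\,\mathbb P\{i\text{ is a contender}\}+\varepsilon c\,\mathbb E[\rho_i].$$
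Set $\tau_i=T$ for contenders and $\tau_i=\rho_i$ otherwise, and let $\zeta_i=\mathbb I\{i\text{ is a contender}\}/\varepsilon$. Since $1/T\le c$, condition (i) holds with $K=2\varepsilon^{-5}$.

Use the features $\mathbb I\{\bar\mu_i(n)\ge t'+j\varepsilon\}$ for $j=1,\ldots,\lceil1/\varepsilon\rceil$. If one of them equals 1 at a time $n\le\rho_i$, then optional stopping shows that $i$ is a contender with conditional probability at least $\varepsilon$. If $\rho_i<n\le\tau_i$, then $i$ is a contender. This gives condition (ii). Condition (iii) holds with $\Phi_0(y)=\min\{1,\varepsilon\sum_j\min\{1,y_j^+\}\}$.

If $n_i>\tau_i$, then $i$ is not a contender, and its optimal continuation value at $\tau_i$ is zero. By (F2),
$$\mathbb E\big[(\bar\mu_i(n_i)-t')^+\,\mathbb I\{n_i>\tau_i\}\big]\le c\,\mathbb E[(n_i-\tau_i)^+].$$
The sum of the left sides bounds the expected decrease in $G$ caused by capping. The sum of the right sides is the cost saved. Thus capping does not lower the score, and Proposition A.3 gives a staged procedure with score at least $J(\mathcal P)-9\varepsilon$.

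It remains to replace *decline* by a selection with net value at least $t'-O(\varepsilon)$. If $t=0$, any system will do. Otherwise $\sum_i\varphi_i(t)=\varepsilon^{-3}$. Let $\rho_i^\circ$ attain $\varphi_i(t)$, and say that $i$ *succeeds* if $\bar\mu_i(\rho_i^\circ)>t$. Its success probability $a_i$ is at least $\varphi_i(t)$.

Before starting, reserve each system independently with probability $\varepsilon$. Run the staged procedure with synthetic outputs for the reserved systems. The run is independent of the reserve and of its real outputs. It selects a reserved system with probability at most $\varepsilon$, which loses at most $\varepsilon$.

If the procedure declines, search the reserve. By Chebyshev's inequality, the reserved $a_i$ sum to at least $\varepsilon^{-2}/2$, except with probability at most $4\varepsilon^2$. We can then form $\lfloor\varepsilon^{-2}/4\rfloor$ disjoint groups. Each is either one system with $a_i\ge\varepsilon$, or a set whose $a_i$ sum to between $\varepsilon$ and $2\varepsilon$. Run one group per stage under the rules $\rho_i^\circ$, and select a successful system as soon as there is one. If there is none, select arbitrarily. Each group succeeds with probability at least $1-e^{-\varepsilon}$, so the search fails with probability $O(\varepsilon)$.

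Given the outputs of one member of a group, all other members fail with probability at least $1-2\varepsilon$. Since $\varphi_i(t)\ge0$, the expected excess over $t$ collected from a group is at least
$$(1-2\varepsilon)\sum_{i\in\text{group}}\mathbb E[(\bar\mu_i(\rho_i^\circ)-t)^+]\ge(1-3\varepsilon)\,c\sum_{i\in\text{group}}\mathbb E[\rho_i^\circ].$$
The total excess collected is at most 1, so it pays for the search up to $O(\varepsilon)$. The search therefore has net value at least $t-O(\varepsilon)=t'-O(\varepsilon)$. □

**Proof of Proposition 1.** Every rule reads the outputs of its system in order, and unconsumed outputs affect no decision. The sample path is therefore unchanged. A system is extended to $\lfloor(1+\beta)n\rfloor$ only when its $n$th output is about to be consumed, so $N'\le(1+\beta)N$.

Call one pass through the while loop a round. A rule that waits in round $j$ of a stage has waited in every earlier round of that stage, and the index it requests has grown by a factor above $1+\beta$ each time. Hence $(1+\beta)^{j-1}\le m$. A round with $r$ requests takes $\lceil r/p\rceil\le r/p+1$ batches. Summing over the rounds proves the bound. □

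**Proof of Theorem 2.** For (a), apply Theorem 1(a) with accuracy $\varepsilon/3$, and Proposition 1 with $\beta=\varepsilon/3$. Abort, with an arbitrary selection, before any round that would raise the number of replications above $(1+\varepsilon)T$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this happens only if the staged procedure would take more than $(1+\varepsilon/3)T$ replications. This proves (a).

For (b), apply Theorem 1(b) with $c=\lambda/T$ for each $\lambda\in[\varepsilon,1/\varepsilon]$. It gives an $R$-stage procedure with all $n_i\le\lceil RT/\varepsilon\rceil$ and
$$V-V_0-\lambda\big(\mathbb E[N]/T-1\big)\ge-\varepsilon .$$
Because initial randomization is allowed, the pairs $(V,\mathbb E[N])$ of all $R$-stage procedures with this bound on the $n_i$ form a bounded convex set. By the minimax theorem, a single such procedure satisfies the inequality for every $\lambda\in[\varepsilon,1/\varepsilon]$, with $-2\varepsilon$ on the right. Taking $\lambda=\varepsilon$ gives $V\ge V_0-3\varepsilon$. Taking $\lambda=1/\varepsilon$ gives $\mathbb E[N]\le(1+3\varepsilon)T$. Apply Proposition 1 with $\beta=\varepsilon$, and rescale $\varepsilon$. □

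**Proof of Corollary 2.** Give the systems independent Bernoulli$(1/k)$ marks and output laws $Q_{\xi_i}$. Let $u=\mathbb I\{\xi_I=1,\ \Xi=1\}$. This is a marked problem with $d=L_1=1$, and the proofs of Theorems 1(a) and 2(a) apply to it. Since $\mathbb P\{\Xi=1\}\ge1/e$, accuracy $\varepsilon/e$ gives success probability at least $P^*-\varepsilon$ conditional on $\Xi=1$. Permuting the systems uniformly at random makes this probability the same for every position of the exceptional system. □

**Proof of Theorem 3.** Let $q_i=1-\mu_i$, $q^*=\min_iq_i$, $q_{-i}=\min_{j\ne i}q_j$, and $m=\lfloor k/\sqrt{\log k}\rfloor$.

*A serial procedure.* Fix $b\in(0,1/2)$, and use only the first $\lfloor bk\rfloor$ systems. Simulate each until it produces a zero or has produced $m$ ones. The first $n$ outputs of a system are all ones with probability $1/(n+1)$. Its sample size therefore has mean at most $1+\log k$ and second moment at most $2m$. By Chebyshev's inequality, this phase takes at most $(b+o(1))k\log k$ replications with probability tending to one.

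Also with probability tending to one, at most $(\log k)^{3/5}$ systems produce $m$ ones, and the best of the $\lfloor bk\rfloor$ systems is among them. Give each survivor $\lfloor k(\log k)^{1/4}\rfloor$ further replications, and select the one with the fewest zeros. This takes $o(k\log k)$ replications.

Let $q_{(1)}<q_{(2)}$ be the two smallest $q_i$ among the systems used. With probability arbitrarily close to one, $kq_{(1)}$ and $k(q_{(2)}-q_{(1)})$ lie in a fixed compact subset of $(0,\infty)$. In that case, by Chernoff's bound, a survivor's frequency of zeros in the second phase falls on the wrong side of $(q_{(1)}+q_{(2)})/2$ with probability $\exp(-\Omega((\log k)^{1/4}))$. A union bound shows that the best of the systems used is selected with probability tending to one. It is the best overall with probability tending to $b$. Stopping the procedure at $T$ changes its value by $o(1)$, so $\liminf V^*(T)\ge1/2$.

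*Parallel procedures.* Such a procedure has $N\le\lambda T$. By adding empty batches, assume that it has exactly $B=\lfloor(\lambda/a)\log T\rfloor$ batches.

Fix $i$, and run the procedure with every output of system $i$ replaced by 1. Let $n^{(r)}$ be the smaller of $m$ and the number of replications of $i$ after $r$ batches. Let $E_i=\{n^{(B)}=m\}$. These quantities are independent of system $i$. The real run agrees with this one until it sees a zero from $i$, so
$$n_i\ge\sum_{r=1}^B\big(n^{(r)}-n^{(r-1)}\big)\,\mathbb I\{\text{the first }n^{(r-1)}\text{ outputs of }i\text{ are ones}\}.$$

On $E_i$, the arithmetic–geometric mean inequality gives
$$\sum_{r=1}^B\frac{n^{(r)}-n^{(r-1)}}{n^{(r-1)}+1}\ge B\big((m+1)^{1/B}-1\big)=:\Gamma,\qquad \Gamma\sim\frac\lambda a\big(e^{a/\lambda}-1\big)\log k .$$
Also, $q^*\ge q_{-i}\,\mathbb I\{q_i>q_{-i}\}$, and for $n<m$,
$$\int_{q_{-i}}^1(1-q)^n\,dq\ge\frac{(1-q_{-i})^m}{n+1}.$$
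Integrating out system $i$ and summing over $i$, we obtain
$$\frac{\lambda T}{k+1}\ge\mathbb E[q^*N]\ge\Gamma\sum_i\mathbb E\big[q_{-i}(1-q_{-i})^m\,\mathbb I_{E_i}\big]\ge\Gamma\Big(\sum_i\mathbb E[q_{-i}\mathbb I_{E_i}]-\frac{2m}{k+1}\Big),$$
where the last step uses $\mathbb E[q_{-i}^2]=2/(k(k+1))$.

Now $\mathbb E[q_{-i}\mathbb I_{E_i}]=\mathbb P\{i\text{ is best},\,E_i\}$. The best system has a zero among its first $m$ outputs with probability at most $m/(k+1)$. Apart from this event, a best system $i$ can receive $m$ or more replications only on $E_i$. Therefore
$$\mathbb P\{I\text{ is best},\ n_I\ge m\}\le\frac{\lambda T}{(k+1)\Gamma}+o(1)=\frac{a}{2(e^{a/\lambda}-1)}+o(1).$$

Finally, the posterior density of $q_i$ after $n$ outputs is at most $n+1$. With $y=(\log k)^{1/4}$, fact (F1) gives
$$\mathbb P\{I\text{ is best},\ n_I<m\}\le\mathbb P\{q^*>y/k\}+\frac{my}k\le e^{-y}+\frac{my}k\to0 .$$
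Adding the two bounds completes the proof. □
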